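\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}_2}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{Maximum-Likelihood Decoding of Expurgated Reed-Muller Codes up to the Capacity of Gaussian, Binary Symmetric, and Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the subcodes of Reed-Muller (RM) codes obtained by deleting the information bits that recursive decoding protects least on a fixed design channel. Polar codes are a special case. Let the design channel and the actual channel be both Gaussian, both binary symmetric, or both erasure channels. We prove that long subcodes of any fixed rate $R$ below the capacity of the actual channel have vanishing bit error rate under optimum decoding, whatever the design noise level and the number of deleted bits. If the parent RM codes have limiting rate below 1, or if $R$ is below the capacity of the design channel, then the word error rate is $e^{-\Theta(d)}$, where $d$ is the distance of the subcode. The main tool is an inequality for all binary linear codes: in each of the three channel families, the mutual information of a code is a concave function of channel capacity. Neither result extends to arbitrary channels ordered by degradation.
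\end{abstract}

\section{Introduction}

Let $\RM{m}{r}$ denote the Reed-Muller (RM) code of length $n=2^m$ and order $r$. Recursive decoding protects the information bits of this code very unequally. Dumer and Shabunov \cite{ds} proposed to set the worst of them to zero. Their simulations showed that list decoding of the resulting subcodes comes close to maximum-likelihood (ML) decoding with short lists. This raises the question of how good ML decoding of these subcodes is. In this paper we answer it for long codes of fixed rate.

The construction has three parameters. These are the limiting rate $\rho$ of the RM codes, the limiting rate $R\le\rho$ of the subcodes, and the \textit{design channel}, of capacity $C_0$, on which the bits are ranked. We call the subcodes \textit{expurgated codes}. RM codes have $R=\rho$, and the polar codes of Ar{\i}kan \cite{ari} have $\rho=1$. Intermediate cases are also known as RM-polar codes \cite{lst}. Suppose that the code is used on a channel of the same type as the design channel, but of capacity $C$. Two methods have been available to prove that it is reliable.

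The first is \textit{polarization} \cite{ari}, \cite{hmtu}. It shows that recursive decoding itself succeeds if
\begin{equation}
R<\rho C_0\quad\text{and}\quad C\ge C_0. \label{old1}
\end{equation}

The second uses the \textit{symmetry} of RM codes. These codes achieve capacity on erasure channels \cite{kud}. On all binary memoryless symmetric (BMS) channels, this was proved by Reeves and Pfister \cite{rp} for the bit error rate (BER), and by Abbe and Sandon \cite{as} for the word error rate (WER). A short proof was recently found by Pfister \cite{pf}. It follows from \cite{hmtu} that expurgated codes lie in RM codes of limiting rate $\rho_*=\min(\rho,R/C_0)$. They are therefore reliable if
\begin{equation}
C>\rho_*. \label{old2}
\end{equation}

Conditions (\ref{old1}) and (\ref{old2}) approach the Shannon limit $C>R$ only at the two ends of the construction. For example, if $\rho=1$, $R=0.5$, and $C_0=0.7$, they require $C\ge0.7$. Between the two ends, many retained bits are useless to the recursive decoder, and most of the symmetry is lost. The lack of symmetry was pointed out in \cite{kmsu} as the obstacle to treating other sets of rows of the RM generator matrix. Mondelli, Hassani, and Urbanke \cite{mhu} studied polar codes with $C_0>C$ numerically. They observed on erasure and Gaussian channels that the WER of ML decoding falls as $C_0$ grows, and stated this as a conjecture for erasure channels.

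We prove that expurgated codes reach the Shannon limit for all values of the parameters. Let the two channels be both binary erasure channels (BEC), both binary symmetric channels (BSC), or both binary-input Gaussian (AWGN) channels, with $0<C_0<1$. Then the BER of optimum decoding vanishes whenever $0<R<C<1$. If also $\rho_*<1$, then ML decoding has
\begin{equation}
\mathrm{WER}=e^{-\Theta(d)},\qquad
\log_2d=\frac m2+\frac{\sqrt m}{2}\,Q^{-1}(\rho_*)+o(\sqrt m). \label{main}
\end{equation}
Here $d$ is the code distance and $Q$ is the tail of the standard normal distribution. In particular, the conjecture of \cite{mhu} holds for any two fixed design channels once the length is large. If the design channel is a BSC and $\rho_*<1$, then (\ref{main}) holds on every BMS channel with $R<C<1$. All these results are asymptotic, and we do not give an efficient decoder.

The main step concerns an arbitrary binary linear code. We show that in each of the three families, the mutual information carried by the code is a concave function of the capacity. For the BEC this is well known. Other comparisons between a channel and a BEC, also specific to linear codes, are given in \cite{eos}. Concavity means that the generalized EXIT curve is monotone, which is asserted for general smooth families in \cite[Lemma 7]{mmru}. However, degradation alone does not imply this property, as we show by an example. We therefore give direct proofs for the BSC and the AWGN channel.

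Section 2 describes which bits survive expurgation. Section 3 proves concavity. In Section 4 we decode auxiliary codes built from a short inner code and two long RM codes, using the voting method of \cite{cam} and \cite{pf}. Section 5 combines these results and proves (\ref{main}). Section 6 compares different design channels and contains the example.

\section{Recursive structure of the subcodes}

We identify a word of length $n$ with a Boolean polynomial in $x_1,\ldots,x_m$. The Plotkin construction $(\mathbf u,\mathbf u+\mathbf v)$ is the decomposition $\mathbf u+x_1\mathbf v$. Repeating it down to single bits, we label the information bits by \textit{paths} $j=(j_1,\ldots,j_m)\in\{0,1\}^m$, where $j_i=1$ if step $i$ leads to $\mathbf v$. The bit with path $j$ is the coefficient of the monomial $x^j=\prod x_i^{j_i}$. The code $\RM mr$ consists of the paths of weight $|j|\le r$. We use the same letter for a set of paths and for the code that it spans.

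Fix a BMS design channel $V$ of capacity $C_0\in(0,1)$. If all earlier decisions are correct, the recursive decoder sees bit $j$ through a BMS channel $V_j$. Let $P_j$ be the error probability of this channel and $Z_j$ its Bhattacharyya parameter. The \textit{expurgated code} $\mathcal J$ consists of the $k$ paths of $\RM mr$ with the smallest $Z_j$, ties being broken arbitrarily. Throughout, $m\to\infty$, the rate of $\RM mr$ tends to $\rho$, and $k/n\to R$, where $0<R\le\rho\le1$.

The \textit{density} of a set of paths is its size divided by $n$. We write $\approx$ between two sets that differ in $o(n)$ paths. For $0<\beta<1$, put $r(\beta)=(m-Q^{-1}(\beta)\sqrt m)/2$ and define
\begin{align*}
\mathcal B_\beta&=\{j:\ |j|\le r(\beta)\},&
\mathcal G&=\{j:\ Z_j\le 1/2\},\\
\mathcal G_\beta&=\{j:\ Z_j\le2^{-2^{m-r(\beta)}}\},&
\mathcal F_\beta&=\{j:\ 1-Z_j\le2^{-2^{r(\beta)}}\}.
\end{align*}
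Let $\mathcal B_0$ be empty and let $\mathcal B_1$ contain all paths. Then $\mathcal B_\beta$ has limiting density $\beta$. The paths in $\mathcal G$ are called \textit{good}. We use four known facts.

\begin{itemize}
\item[(P1)] The channel $V_j$ improves, in the sense of degradation, if a one in $j$ is replaced by a zero or is exchanged with a later zero \cite{bar}, \cite{sch}. A set of paths closed under these two operations is called \textit{decreasing}.

\item[(P2)] Along a uniformly random infinite path, $Z_{j_1\ldots j_m}$ converges almost surely to 0 or 1. The limit is 0 with probability $C_0$ \cite{ari}.

\item[(P3)] The sets $\mathcal G_\beta$ and $\mathcal F_\beta$ have limiting densities $C_0\beta$ and $(1-C_0)(1-\beta)$, respectively \cite{hmtu}.

\item[(P4)] The paths in $\mathcal G_\beta$ have weight at most $r(\beta)+O(1)$, and those in $\mathcal F_\beta$ have weight at least $r(\beta)-O(1)$. Indeed, a step to $\mathbf u$ replaces $Z$ by $Z^2$, and a step to $\mathbf v$ replaces it by a number in $[Z,2Z-Z^2]$ \cite{ari}. Hence $Z_j\ge Z(V)^{2^{m-|j|}}$ and $1-Z_j\ge(1-Z(V))^{2^{|j|}}$.
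\end{itemize}

The inequalities $Z_j^2/2\le2P_j\le Z_j$ and $1-2P_j\le\sqrt{2(1-Z_j)}$ show that the same facts hold with $2P_j$ in place of $Z_j$. So all our results also hold if the bits are ranked by their error probabilities, as in \cite{ds}.

By (P2), a sufficiently long fixed prefix determines whether a path is good, except with arbitrarily small probability. A fixed prefix does not affect the limiting distribution of the weight. Thus $\mathcal G\cap\mathcal B_\beta$ has limiting density $C_0\beta$. Comparing densities in (P3) and using the inclusions (P4), we obtain
\begin{equation}
\mathcal G_\beta\approx\mathcal G\cap\mathcal B_\beta,\qquad
\mathcal F_\beta\approx\mathcal B_1\setminus(\mathcal G\cup\mathcal B_\beta). \label{sets}
\end{equation}
In other words, expurgation first deletes the bad paths, roughly in the order of decreasing weight, and then does the same with the good paths.

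\begin{lemma}\label{l-struct}
For every $R^*>R$ there exist numbers $0\le\beta_0\le\beta_1\le1$ and decreasing sets $\mathcal T$, containing $\mathcal J$ for large $m$, such that
\begin{equation}
\mathcal T\approx\mathcal B_{\beta_0}\cup(\mathcal G\cap\mathcal B_{\beta_1}),\qquad
R':=\beta_0+(\beta_1-\beta_0)C_0\in[R,R^*). \label{T}
\end{equation}
The codes $\mathcal T$ have limiting rate $R'$ and lie in RM codes of limiting rate $\beta_1$, where $\rho_*\le\beta_1\le\min(\rho,R^*/C_0)$.
\end{lemma}

\begin{proof}
If $R<\rho C_0$, take $\beta_0=0$, any $\beta_1$ strictly between $R/C_0$ and $\min(\rho,R^*/C_0)$, and $\mathcal T=\mathcal G_{\beta_1}$. If $\rho C_0\le R<\rho$, take $\beta_1=\rho$, choose $\beta_0\in(0,\rho)$ so that $R<R'<R^*$, and let $\mathcal T=\RM mr\setminus\mathcal F_{\beta_0}$. In both cases, for large $m$ the set $\mathcal T$ consists of all paths of $\RM mr$ whose $Z_j$ is below some threshold. It is decreasing by (P1). It contains $\mathcal J$ because its limiting density $R'$ exceeds $R$. The other claims follow from (\ref{sets}) and (P4). If $R=\rho$, take $\beta_0=\beta_1=\rho$ and $\mathcal T=\RM mr$.
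\end{proof}

\section{An information inequality for linear codes}

When a codeword is transmitted, we write its symbols as $\pm1$. A BMS channel can then be represented as $Y_i=X_i\xi_i$, where the noise variables $\xi_i$ are independent of each other and of the input. Let $X$ be uniform on a linear code $A$, and let $Y$ be the output of a BMS channel $W$. Put
\[
I_W(A)=I(X;Y),\qquad H_W(A)=H(X\mid Y)=\dim A-I_W(A).
\]
We use two consequences of linearity. First, revealing the coset of a subcode $A'\subseteq A$ that contains $X$ reduces decoding of $A$ to decoding of $A'$. So the WER and BER of $A'$ do not exceed those of $A$, and
\begin{equation}
H_W(A')\le H_W(A)\le H_W(A')+\dim A-\dim A'. \label{sub}
\end{equation}
The second inequality says that $I_W(A')\le I_W(A)$. Here the WER refers to ML decoding with random tie-breaking. The BER is the least possible error probability for a code symbol, averaged over positions.

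Second, for any set $S$ of positions, the estimate $\nu(Y_S)=\E[X_i\mid Y_S]$ satisfies
\begin{equation}
X_i\,\nu(Y_S)=\nu(\xi_S),\qquad \E[X_i\,\nu(Y_S)]=\E\,\nu(Y_S)^2. \label{gauge}
\end{equation}
Thus $X_i\nu(Y_S)$ is a function of independent noise variables. Variance inequalities were applied to this function in \cite{rp}, and we follow that idea below.

Now fix one of the three families BEC, BSC, or AWGN. Let $W_C$ be its member of capacity $C$. We abbreviate $I_{W_C}$ and $H_{W_C}$ to $I_C$ and $H_C$.

\begin{theo}\label{t-conc}
In each of the three families, and for every binary linear code $A$, the function $C\mapsto I_C(A)$ is concave on $[0,1]$.
\end{theo}

The rest of this section is the proof. The function is continuous, with $I_0(A)=0$ and $I_1(A)=\dim A$. So it suffices to show that its derivative does not increase on $(0,1)$. We discard the positions on which $A$ is constant, and measure information and capacity in nats where convenient.

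\medskip
\textbf{Erasure channel.} Here $dI_C/dC$ is the sum over $i$ of the probability that $X_i$ is not determined by the other outputs. Each term is nonincreasing in $C$.

\medskip
\textbf{Binary symmetric channel.} Let $\theta=\E\xi_i\in(0,1)$. The capacity $c(\theta)$ has derivative $\artanh\theta$. Fix a position $i$, let $Y'$ be the vector of all other outputs, and put $\nu=\nu(Y')=\E[X_i\mid Y']$. Then
\[
I(X;Y)=I(X;Y')+c(\theta)-\E\,c(\theta\nu).
\]
We differentiate in the parameter of channel $i$ alone and sum over $i$. This gives
\[
\frac{dI_C}{dC}=\sum_i(1-G_i),\qquad
G_i=\frac{\E\,\psi(\nu)}{\artanh\theta},\qquad
\psi(a)=a\artanh(\theta a).
\]
We must show that $G_i$ is nondecreasing in $\theta$. Let $\Gamma$ be the derivative of $\E\psi(\nu)$ obtained by varying the distribution of $\nu$ with the function $\psi$ held fixed. Then
\[
\artanh\theta\cdot\frac{dG_i}{d\theta}
=\Gamma+\E\,\frac{\nu^2}{1-\theta^2\nu^2}-\frac{G_i}{1-\theta^2}.
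\]
Convexity of $\artanh$ on $[0,1)$ gives $G_i\le\E\nu^2$. So it is enough to prove that
\begin{equation}
\Gamma\ge\frac1{1-\theta^2}\,\E\,\frac{\theta^2\nu^2(1-\nu^2)}{1-\theta^2\nu^2}. \label{bsc}
\end{equation}

Let $y^l$ be the vector $y$ with symbol $l$ flipped, and let $P(y)=\Pr\{Y'=y\}$. Both $M(y)=P(y)$ and $M(y)=P(y)\nu(y)$ are linear combinations of the products $\prod_{l\in S}(\theta y_l)$. Hence both satisfy $\theta\,\partial_\theta M(y)=\frac12\sum_l(M(y)-M(y^l))$. Differentiating $\sum_yP(y)\psi(\nu(y))$, we find
\begin{equation}
\theta\,\Gamma=\frac12\sum_l\E\,B\bigl(\nu(Y'),\nu(Y'^{\,l})\bigr), \label{breg}
\end{equation}
where $B(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b)$.

Now put $f(a)=\sqrt{(1-\theta a)/(1+\theta a)}$. By (\ref{gauge}), $f(X_i\nu)$ is a function of the noise. The Efron-Stein inequality \cite{blm} bounds its variance by $(1-\theta^2)/4$ times the sum of the mean squared changes caused by single flips. Conditioning these changes on $Y'$, we get
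\begin{equation}
\Var f(X_i\nu)\le\frac{1-\theta^2}4\sum_l\E\,\Pi\bigl(\nu(Y'),\nu(Y'^{\,l})\bigr), \label{es}
\end{equation}
where
\[
\Pi(a,b)=\frac{1+a}2\bigl(f(a)-f(b)\bigr)^2+\frac{1-a}2\bigl(f(-a)-f(-b)\bigr)^2.
\]

We claim that $\Pi\le2B$. Write $\theta a=\tanh\alpha$, $\theta b=\tanh\beta$, and $\delta=\alpha-\beta$. Then $f(\pm a)=e^{\mp\alpha}$, and
\begin{align*}
\frac\theta2\,\Pi
&=(\cosh\delta-1)\bigl[\theta\cosh(\alpha+\beta)-\tanh\alpha\,\sinh(\alpha+\beta)\bigr]
\le\frac{(\cosh\delta-1)\cosh\beta}{\cosh\alpha},\\
\theta B&=\frac{\delta\sinh\alpha-\sinh\beta\,\sinh\delta}{\cosh\alpha}.
\end{align*}
The second numerator minus the first equals $\cosh\beta-\cosh\alpha-(\beta-\alpha)\sinh\alpha$. This is nonnegative because $\cosh$ is convex, and the claim follows.

By (\ref{breg}) and (\ref{es}), we have $\Gamma\ge\theta\Gamma\ge\Var f(X_i\nu)/(1-\theta^2)$. Finally, conditioning on $Y'$ gives
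\[
\Var f(X_i\nu)\ge\E\,\frac{1-\nu^2}4\bigl(f(\nu)-f(-\nu)\bigr)^2
=\E\,\frac{\theta^2\nu^2(1-\nu^2)}{1-\theta^2\nu^2}.
\]
This proves (\ref{bsc}).

\medskip
\textbf{Gaussian channel.} Let $s=1/\sigma^2$, where $\sigma^2$ is the noise power. We scale the outputs so that $\xi_i$ has distribution $\mathcal N(s,s)$. Let $\varphi_s$ be the density of $\mathcal N(0,s)$, and define the functions
\[
u=\sech*\,\varphi_s,\qquad w=-\frac{u'}u,\qquad v=\frac{u-u''}{2u}=\frac{1-w^2+w'}2.
\]

\begin{lemma}\label{l-kernel}
The function $v$ is positive. With $\phi(\ell)=\int_0^\ell\sqrt{e^xu(x)v(x)}\,dx$, every $\ell\ge0$ satisfies
\begin{gather}
v(0)-v(\ell)\le w(\ell)^2, \label{k1}\\
(\ell+\ln2)\,\phi(\ell)^2\ge2s\,e^\ell u(\ell)\,w(\ell)^2. \label{k2}
\end{gather}
\end{lemma}

\begin{proof}
Let $x$ be a random variable with density $\sech x\,\varphi_s(x-\ell)/u(\ell)$. Since $\sech'=-\sech\tanh$ and $\sech''=\sech-2\sech^3$, we have
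\[
w=\E\tanh x=\frac{\ell-\E x}s,\qquad v=\E\sech^2x=1-w^2-\Var(\tanh x).
\]

For (\ref{k1}), we must show that $\Var(\tanh x)$ is largest at $\ell=0$. Let $x'$ be an independent copy of $x$. Put $z=x+x'$, $\tau=x-x'$, $c=\cosh z$, and $T=1/(c+\cosh\tau)$. The pair $(z,\tau)$ has density proportional to $Te^{-(z-2\ell)^2/4s}e^{-\tau^2/4s}$, and $\tanh x-\tanh x'=2T\sinh\tau$. Hence $\Var(\tanh x)=2\E\Psi(\cosh z)$, where
\[
\Psi(c)=\frac{(c+1)\int_0^\infty T^3\sinh^2\tau\;e^{-\tau^2/4s}\,d\tau}
{(c+1)\int_0^\infty T\,e^{-\tau^2/4s}\,d\tau}.
\]
The density of $|z|$, divided by its density at $\ell=0$, is proportional to the nondecreasing function $\cosh(\ell|z|/s)$. So it suffices to show that $\Psi$ is nonincreasing. Its denominator is nondecreasing in $c$, since $(c+1)T$ is. After the substitution $y=(\cosh\tau-1)/(c+1)$, the derivative of its numerator becomes
\[
\frac1{c+1}\int_0^\infty\frac{y(y-2)}{(1+y)^4}\cdot\coth\frac\tau2\;e^{-\tau^2/4s}\,dy.
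\]
The fraction under the integral changes sign once, from negative to positive, and its integral is $\frac13-\frac26=0$. The remaining factor decreases in $y$. So the derivative is nonpositive, and (\ref{k1}) follows.

For (\ref{k2}), note that
\[
w'=\frac{\Cov(x,\tanh x)}s=\frac1s-\frac{\Var x}{s^2}.
\]
The first expression is nonnegative. The negative logarithm of the density of $x$ has second derivative at most $1+1/s$, so the Cram\'er-Rao bound gives $\Var x\ge s/(1+s)$. Put $b=1+s$. Since $w(0)=0$, we obtain
\[
0\le w'\le1/b,\qquad 0\le w\le1,\qquad \ell\ge bw.
\]
The function $w\sqrt{2se^\ell u/(\ell+\ln2)}$ vanishes at $\ell=0$. Its derivative is at most $\bigl(w'+w(1-w)/2\bigr)\sqrt{2se^\ell u/(\ell+\ln2)}$. This does not exceed $\phi'$, provided that
\begin{equation}
s\bigl(2w'+w(1-w)\bigr)^2\le(bw+\ln2)(1-w^2+w'). \label{poly}
\end{equation}
The left side of (\ref{poly}) is convex in $w'$ and the right side is linear, so we check only $w'=0$ and $w'=1/b$. The first case is immediate. In the second case, the bounds $4s/b\le b$ and $sw(1-w)\le bw$ show that the left side is at most $4s/b^2+bw(1-w^2)$. The right side is at least $(1+1/b)\ln2+bw(1-w^2)$. It remains to check that $4s\le(1+s)(2+s)\ln2$. This holds because $(1+s)(2+s)\ge(3+2\sqrt2)s$ and $(3+2\sqrt2)\ln2>4$.
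\end{proof}

We return to the code $A$. The identity of Guo, Shamai, and Verd\'u \cite{gsv} states that $dI/ds=\frac12\sum_ie_i$, where $e_i=\E\Var(X_i\mid Y)$. Likewise $dC/ds=e_*/2$, where $e_*$ is the same error for an uncoded symbol. So we must show that $e_i/e_*$ is nonincreasing in $s$.

Let $Y'$ again be the vector of the outputs other than $Y_i$, and let $N$ be its length. Define the functions $S$ and $L$ on $\mathbb R^N$ by
\[
S(y)\,e^{\pm L(y)}=\frac1{|A|}\sum_{x\in A:\ x_i=\pm1}\exp\Bigl(\sum_{l\ne i}x_ly_l\Bigr).
\]
They do not depend on $s$, and $L$ is Lipschitz. The vector $Y'$ has density $2e^{-Ns/2}S\cosh L\,\prod_l\varphi_s(y_l)$, and $\E[X_i\mid Y']=\tanh L$. Given $Y'$, the output $Y_i$ has density $e^{-s/2}\varphi_s(y)\cosh(L+y)/\cosh L$. Also $\Var(X_i\mid Y)=\sech^2(L+Y_i)$. Therefore
\begin{equation}
\frac{e_i}{e_*}=\E\,\frac{u(L)}{u(0)\cosh L}. \label{ratio}
\end{equation}

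Both functions $Se^{\pm L}$ are annihilated by $\Delta-N$, where $\Delta$ is the Laplacian. It follows that $(\Delta-N)\bigl(S\,u(L)\bigr)=S\,\bigl(u''(L)-u(L)\bigr)|\nabla L|^2$. We differentiate (\ref{ratio}), using the heat equation $\partial_s\varphi_s=\varphi_s''/2$ both in the density of $Y'$ and in the definition of $u$. The result is
\begin{equation}
u(0)\,\frac d{ds}\,\frac{e_i}{e_*}
=\E\,\frac{u(L)}{\cosh L}\Bigl(v(0)-v(L)-v(L)|\nabla L|^2\Bigr). \label{deriv}
\end{equation}

Let $\mathcal E$ be the event $X_iL<0$. Given $Y'$ with $\ell=|L|>0$, it has probability $\pi=e^{-\ell}/(2\cosh\ell)$. By (\ref{gauge}), $F=\phi(\ell)1_{\mathcal E}$ is a Lipschitz function of the noise, and its gradient has length $\phi'(\ell)|\nabla L|1_{\mathcal E}$ almost everywhere. The Gaussian logarithmic Sobolev inequality \cite{blm} gives
\[
\Ent F^2\le2s\,\E|\nabla F|^2=s\,\E\,\frac{u(L)v(L)}{\cosh L}\,|\nabla L|^2,
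\]
where $\Ent F^2=\E F^2\ln(F^2/\E F^2)$. On the other hand, $\Ent F^2\ge\E F^2\ln U$ for any $U\ge0$ with $\E U\le1$. Take $U=1_{\mathcal E}/\pi$. Since $\ln(1/\pi)\ge\ell+\ln2$, inequality (\ref{k2}) gives
\[
\Ent F^2\ge\E\,\pi\,\phi(\ell)^2(\ell+\ln2)\ge s\,\E\,\frac{u(L)w(L)^2}{\cosh L}.
\]
These two bounds and (\ref{k1}) show that (\ref{deriv}) is nonpositive. Theorem \ref{t-conc} is proved. \hfill$\square$

\section{Decoding of two-level codes}

Our decoders add up many overlapping estimates of one bit. This method was developed for RM codes by Abbe and Sandon \cite{as}, \cite{cam}. Pfister \cite{pf} showed that Finner's inequality makes it very accurate. We use the following form of this bound; see also \cite{glss}.

\begin{lemma}\label{l-vote}
Let $F_1,\ldots,F_M$ be functions of independent random variables, with $|F_i|\le1$ and $\E F_i\ge\eta>0$. Suppose that each variable enters at most $2^{-t}M$ of the functions. Then $\Pr\{\sum F_i\le0\}\le\exp(-2^t\eta^2/2)$.
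\end{lemma}

\begin{proof}
Finner's inequality \cite{fin} states that $\E\prod f_i^{\,a}\le\prod(\E f_i)^a$ for nonnegative functions $f_i$, if each variable enters at most $1/a$ of them. Take $a=2^t/M$ and $f_i=e^{-\eta F_i}$. Hoeffding's lemma gives $\E f_i\le e^{-\eta^2/2}$, and Markov's inequality completes the proof.
\end{proof}

Fix a length $q$ and a linear \textit{inner code} $D\subseteq\F^q$. For $0\le r_0\le r_1$, the \textit{two-level code} $\mathcal M$ consists of all maps $X:\F^\mu\to\F^q$ of the form
\[
X(x)=\sum_{|j|\le r_1}a_jx^j,\qquad a_j\in\F^q,\qquad a_j\in D\ \text{ if }\ |j|>r_0.
\]
It is a binary code of length $q2^\mu$. The next theorem shows that it can be decoded if a rate condition holds for each subspace of $\F^q$. The case $q=1$ is the capacity theorem for RM codes. Related results for nonbinary and two-user channels appear in \cite{rpq}, \cite{pf}, and \cite{mac}.

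\begin{theo}\label{t-two}
Let $\mu\to\infty$, and let the rates of $\RM\mu{r_0}$ and $\RM\mu{r_1}$ tend to $\gamma_0$ and $\gamma_1$. Suppose that a BMS channel $W$ satisfies
\begin{equation}
\gamma(A):=\gamma_0\dim A+(\gamma_1-\gamma_0)\dim(A\cap D)<I_W(A) \label{hall}
\end{equation}
for every nonzero subspace $A\subseteq\F^q$. Then $\mathcal M$ has WER at most $2^{-\mu}$ on $W$ for large $\mu$.
\end{theo}

\begin{proof}
Let $\mathcal M_A$ consist of the words of $\mathcal M$ with all values in $A$, or equivalently, with all coefficients in $A$. This code is invariant under all invertible affine maps of $\F^\mu$. We reduce its decoding to that of $\mathcal M_{A'}$ for a hyperplane $A'\subset A$. Put $t=\lfloor\mu^{1/3}\rfloor$, and let $X$ be uniform on $\mathcal M_A$. Each symbol $X(x)$ is then uniform on $A$. Let $Y(x)$ be the corresponding $q$ outputs.

\textbf{Step 1.} Let $S\subseteq\F^\mu$ be a subspace of codimension $t$. In any linear coordinates on $S$, the restriction of $\mathcal M_A$ to $S$ is the code of the same form in $\mu-t$ variables. Since $t=o(\sqrt\mu)$, its dimension is $|S|(\gamma(A)+o(1))$. Order the points of $S$, and let $Y_{<x}$ be the outputs at the points preceding $x$. The chain rule and translation invariance give
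\begin{align*}
|S|\bigl(\gamma(A)+o(1)\bigr)\ge I(X_S;Y_S)
&=\sum_{x\in S}\Bigl(I_W(A)-I\bigl(Y(x);Y_{<x}\bigr)\Bigr)\\
&\ge|S|\Bigl(I_W(A)-I\bigl(X(0);Y_{S\setminus0}\bigr)\Bigr).
\end{align*}
By (\ref{hall}), the information $I(X(0);Y_{S\setminus0})$ is bounded away from zero.

For a nontrivial character $\chi:A\to\{\pm1\}$, put $\nu_{\chi,S}=\E[\chi(X(0))\mid Y_{S\setminus0}]$. Relative entropy in nats does not exceed the chi-square divergence. So Parseval's identity gives
\[
\ln2\cdot I\bigl(X(0);Y_{S\setminus0}\bigr)\le\sum_\chi\E\,\nu_{\chi,S}^2 .
\]
Hence some $\chi$ has $\E\nu_{\chi,S}^2\ge\eta$, where $\eta>0$ does not depend on $\mu$ or $A$. The same $\chi$ serves for all $S$, because the restricted codes are identical.

\textbf{Step 2.} Estimate $\chi(X(0))$ by the sign of $\sum_S\nu_{\chi,S}$, where $S$ runs over all subspaces of codimension $t$. As in (\ref{gauge}), $\chi(X(0))\nu_{\chi,S}$ depends only on the noise on $S\setminus0$ and has mean at least $\eta$. A nonzero point lies in at most a fraction $2^{-t}$ of the subspaces. By Lemma \ref{l-vote}, the estimate is wrong with probability at most $\exp(-2^t\eta^2/2)$. By translation, we estimate $\chi(X(x))$ equally well for every $x$. These values determine the coset of $\mathcal M_{A'}$ that contains $X$, where $A'=\ker\chi$.

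Starting with $A=\F^q$, we reach $A=0$ after $q$ such reductions. The total error probability is at most $q2^\mu\exp(-2^t\eta^2/2)$, which is below $2^{-\mu}$ for large $\mu$.
\end{proof}

\section{Analysis of ML decoding}

In this section we fix one of the three families and take the design channel $V=W_{C_0}$. We bound in turn the conditional entropy, the BER, and the WER of the codes $\mathcal T$ from Lemma \ref{l-struct}. Concavity is used in the first step, where it verifies condition (\ref{hall}) for all subspaces at once.

\begin{lemma}\label{l-ent}
If the codes $\mathcal T$ satisfy (\ref{T}), then $H_{R'}(\mathcal T)=o(n)$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$. Let $D$ be the set $\mathcal G_{1-\epsilon}$ formed for paths of a large fixed length $\kappa$. It spans a code of length $q=2^\kappa$. The chain rule and Fano's inequality give $H_{C_0}(D)\le\sum_{j\in D}h(P_j)$, where $h$ is the binary entropy. This sum tends to zero as $\kappa$ grows. By (P2) and (P3), we can choose $\kappa$ so that $H_{C_0}(D)\le\epsilon/2$, and so that for large $m$ at most $2\epsilon n$ good paths have their prefix outside $D$.

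Let $A\subseteq\F^q$ be a nonzero subspace. By (\ref{sub}),
\[
I_{C_0}(A)\ge I_{C_0}(A\cap D)\ge(1-\epsilon/2)\dim(A\cap D).
\]
The number $R'$ is the average of the capacities $1$, $C_0$, and $0$ with weights $\beta_0$, $\beta_1-\beta_0$, and $1-\beta_1$. Therefore Theorem \ref{t-conc} gives
\begin{align*}
I_{R'}(A)&\ge\beta_0\dim A+(\beta_1-\beta_0)I_{C_0}(A)\\
&\ge(1-\epsilon/2)\bigl[\beta_0\dim A+(\beta_1-\beta_0)\dim(A\cap D)\bigr].
\end{align*}
Also $I_{R'}(A)>0$. Hence (\ref{hall}) holds on $W_{R'}$ with $\gamma_0=(1-\epsilon)\beta_0$ and $\gamma_1=(1-\epsilon)\beta_1$.

Take $\mu=m-\kappa$ and orders $r_0\le r_1$ with these limiting rates. Theorem \ref{t-two} and Fano's inequality give $H_{R'}(\mathcal M)=o(n)$. The code $\mathcal M$ is spanned by the paths $(j',j'')\in\{0,1\}^\kappa\times\{0,1\}^\mu$ such that either $|j''|\le r_0$, or $j'\in D$ and $|j''|\le r_1$. By (\ref{T}), at most $(4\epsilon+o(1))n$ paths of $\mathcal T$ lie outside $\mathcal M$. Applying (\ref{sub}) to the common subcode $\mathcal T\cap\mathcal M$, we get $H_{R'}(\mathcal T)\le(4\epsilon+o(1))n$. Since $\epsilon$ is arbitrary, the lemma follows.
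\end{proof}

\begin{lemma}\label{l-ber}
For $0<C'<C<1$ there is a constant $c$ such that every linear code $A$ of length $N$ has BER at most $cH_{C'}(A)/N$ on $W_C$.
\end{lemma}

\begin{proof}
From the output of $W_C$ one can simulate two conditionally independent outputs: that of $W_{C'}$, and that of $W_\delta$ for some $\delta>0$. For the BEC, the erasure probabilities of two outputs multiply. For the AWGN channel, their signal-to-noise ratios add. For the BSC, the pair is a mixture of BSCs, all noisier than $W_C$ if $\delta$ is small.

Let $Y'$ and $Y''$ be the two simulated words. The mutual information of $W_\delta$ is concave in the input distribution $(p,1-p)$, so it is at least $2\delta\min(p,1-p)$. Hence
\[
H_{C'}(A)\ge I(X;Y''\mid Y')=\sum_iI(X_i;Y_i''\mid Y',Y''_{<i})\ge2\delta N\cdot\mathrm{BER},
\]
where the BER is that of $A$ on $W_C$.
\end{proof}

To pass to the WER, we use the symmetry that survives expurgation. It does not make every bit reliable. It does confine the errors to a random set with enough independence for an RM decoder to remove them.

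\begin{lemma}\label{l-wer}
Let $\mathcal T$ be decreasing codes contained in RM codes of limiting rate $\beta<1$. If $H_{C'}(\mathcal T)=o(n)$ and $0<C'<C<1$, then the WER of $\mathcal T$ on $W_C$ tends to zero.
\end{lemma}

\begin{proof}
Put $K=\lceil m^{1/3}\rceil$ and $t=\lceil\log_2(8m)\rceil$. Write $x=(a,b,z)$, where $a$ consists of the first $K$ variables and $b$ of the next $t$. A \textit{block} is a set of positions with fixed $(b,z)$. A \textit{column} is a set of positions with fixed $a$. By its definition, a decreasing code is invariant under the substitutions $x_i\to x_i+1$ and $x_i\to x_i+x_l$ with $l>i$ \cite{bar}.

\textbf{Step 1.} Let $\mathcal T'$ be the restriction of $\mathcal T$ to $b=0$. We show that its BER is small. Its rate is the probability that a path lies in $\mathcal T$, when the path has zeros in places $K+1,\ldots,K+t$ and uniform bits elsewhere. Move these $t$ zeros to a random $t$-subset of the first $K+t$ places, keeping the order of the other bits. Ones can only move to later places, so a path in $\mathcal T$ stays in $\mathcal T$.

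The first $K+t$ bits are now exchangeable, and their weight is binomial with $K$ trials instead of $K+t$. The total variation distance from a uniform path is therefore at most $t\max_i\binom Ki2^{-K}\le t/\sqrt K$. So the rate of $\mathcal T'$ exceeds that of $\mathcal T$ by at most $t/\sqrt K$. By translation invariance, $\mathcal T$ lies in the direct sum of $2^t$ copies of $\mathcal T'$. Thus (\ref{sub}) gives
\[
2^tH_{C'}(\mathcal T')\le H_{C'}(\mathcal T)+nt/\sqrt K=o(n).
\]
By Lemma \ref{l-ber}, the code $\mathcal T'$ has BER $\delta_m\to0$ on $W_C$. All its positions have the same error probability.

\textbf{Step 2.} For every linear map $g$ from the variables $z$ to the variables $b$, let $S_g=\{x:b=gz\}$ and $\nu_g=\E[X_0\mid Y_{S_g}]$. Estimate $X_0$ by the sign of $\sum_g\nu_g$.

The substitution $b\to b+gz$ identifies the restriction of $\mathcal T$ to $S_g$ with $\mathcal T'$, and it fixes each point of the block $b=0$, $z=0$. Let $\omega$ be the noise in this block. By (\ref{gauge}), $X_0\nu_g$ is a function of the noise on $S_g$, and $\psi(\omega)=\E[X_0\nu_g\mid\omega]$ does not depend on $g$. Call position 0 \textit{marked} if $\psi(\omega)<1/2$. Since $\psi\le1$ and $\E\psi=\E\nu_g^2\ge1-4\delta_m$, this has probability at most $8\delta_m$.

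Each position outside the block lies in at most a fraction $2^{-t}$ of the sets $S_g$. If position 0 is not marked, then Lemma \ref{l-vote}, applied with $\omega$ fixed, bounds the error probability by $\exp(-2^t/8)\le e^{-m}$. Define estimates and marks for all other positions by translation. Except with probability $(2/e)^m$, all wrong estimates occur in marked positions.

\textbf{Step 3.} A mark depends only on the noise in its own block, and a column meets each block once. So the marks within a column are independent. Each column of the transmitted word lies in an RM code of length $2^{m-K}$. Since $K=o(\sqrt m)$, these codes also have limiting rate $\beta$. Decode the estimates in each column to the nearest word of this code.

This corrects every error pattern contained in the marked set, unless some nonzero RM word has at least half of its support marked. The latter event is increasing in the set of marks. Fix $p\in(0,1/2)$ with $1-h(p)>\beta$. For large $m$ we have $8\delta_m\le p$, so the event has probability at most twice the WER of the RM code on the BSC with crossover probability $p$. By Theorem \ref{t-two} with $q=1$, this is at most $2^{1+K-m}$. A union bound over the $2^K$ columns shows that our decoder has vanishing WER, and hence so does ML decoding.
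\end{proof}

We can now prove the main result.

\begin{theo}\label{t-main}
Fix one of the families BEC, BSC, or AWGN, and a design channel $W_{C_0}$ with $0<C_0<1$. Consider expurgated codes of limiting rate $R>0$, obtained from RM codes of limiting rate $\rho\ge R$. Then on every channel $W_C$ of this family with $R<C<1$:

$\bullet$ the BER tends to zero;

$\bullet$ if $\rho_*=\min(\rho,R/C_0)<1$, the WER of ML decoding and the code distance $d$ satisfy (\ref{main}).
\end{theo}

\begin{proof}
Choose $R^*\in(R,C)$. If $\rho_*<1$, choose it so that also $\min(\rho,R^*/C_0)<1$. Let $\mathcal T\supseteq\mathcal J$ be given by Lemma \ref{l-struct}. Lemmas \ref{l-ent} and \ref{l-ber} show that $\mathcal T$, and hence $\mathcal J$, has vanishing BER on $W_C$.

Now let $\rho_*<1$. Then $\beta_1<1$, and Lemma \ref{l-wer} shows that $\mathcal J$ has vanishing WER on $W_{R^*}$. We apply the threshold theorem of Tillich and Z\'emor, proved in \cite{tz} for the BEC and BSC and in \cite{tzg} for the AWGN channel. It implies that for $R^*<C$ there is $c>0$ such that any linear code of distance $d$ with WER at most $1/4$ on $W_{R^*}$ has WER at most $e^{-cd}$ on $W_C$. This gives the upper bound in (\ref{main}). The lower bound is the WER of the subcode spanned by one word of weight $d$, which is at least $Z(W_C)^{2d}/4$.

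Finally, $d=2^{m-\bar r}$, where $\bar r$ is the largest weight of a path in $\mathcal J$. Letting $R^*\downarrow R$ in Lemma \ref{l-struct}, we see that the rate of $\RM m{\bar r}$ has upper limit at most $\rho_*$. Suppose that $\mathcal J\subseteq\mathcal B_\beta$ for some $\beta<\rho_*$ and infinitely many $m$. Then $\mathcal T\setminus\mathcal J$ contains all but $o(n)$ good paths of $\mathcal B_{\rho_*}\setminus\mathcal B_\beta$. This gives $R^*-R\ge C_0(\rho_*-\beta)$, which is false for $R^*$ close to $R$. So the rate of $\RM m{\bar r}$ tends to $\rho_*$, and $\bar r=r(\rho_*)+o(\sqrt m)$.
\end{proof}

\section{Choice of the design channel}

\subparagraph{1. From polar codes to RM codes}
The interpolating codes of \cite{mhu} for the BEC and the AWGN channel have $\rho=1$ and $C_0\ge C$. As $C_0$ grows, $\rho_*=R/C_0$ decreases, and (\ref{main}) shows that the distance gains a factor $2^{\Theta(\sqrt m)}$. This gives the monotonicity observed in \cite{mhu}, for each fixed pair of design channels and all large lengths.

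\begin{theo}
Fix one of the three families, and let $0<R<C<1$ and $R<C_0<C_0'<1$. Let $\mathcal P$ and $\mathcal P'$ be the WERs of ML decoding on $W_C$ for the polar codes of limiting rate $R$ designed for $W_{C_0}$ and $W_{C_0'}$. Then both tend to zero, and $\ln\mathcal P'/\ln\mathcal P\to\infty$.
\end{theo}

\subparagraph{2. Arbitrary symmetric channels}
A code designed on a BSC can be used without knowing the type of the actual channel.

\begin{theo}
Let the design channel be a BSC with $0<C_0<1$, and let $\rho_*<1$. Then the expurgated codes satisfy (\ref{main}) on every BMS channel $W$ of capacity $C\in(R,1)$.
\end{theo}

\begin{proof}
We use the known fact that the BSC is the least capable BMS channel of a given capacity \cite{sas}. That is, $H_W(\mathcal J)\le H_C(\mathcal J)$, where the right side refers to the BSC. The WER on $W$ does not exceed $H_W(\mathcal J)$. By Fano's inequality, $H_C(\mathcal J)\le h(\mathcal P)+n\mathcal P$, where $\mathcal P=e^{-\Theta(d)}$ is the WER on the BSC. Since $d=n^{1/2+o(1)}$, this proves the upper bound. The lower bound $Z(W)^{2d}/4$ holds as before.
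\end{proof}

\subparagraph{3. Degradation is not sufficient}
One might expect Theorem \ref{t-main} to hold whenever the actual channel is a degraded version of the design channel. This is false. Below $C(W)$ is the capacity of $W$.

\begin{theo}
There exist a BMS channel $V$, a BMS channel $W$ degraded from $V$, and a rate $R<C(W)$ for which the polar codes of limiting rate $R$ designed for $V$ have WER tending to 1 under ML decoding on $W$.
\end{theo}

\begin{proof}
Let $V$ be noiseless with probability $\alpha$, and a BSC with crossover probability $1/4$ otherwise. The receiver knows which case occurred. Let $W$ be obtained by replacing the noiseless component with a BSC with crossover probability $p$. Denote by $V^{\mathbf u}$ and $V^{\mathbf v}$ the channels produced by one recursive step, so that $C(V^{\mathbf u})+C(V^{\mathbf v})=2C(V)$. Then
\begin{align*}
C(V)-C(W)&=\alpha h(p),\\
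C(V^{\mathbf v})-C(W^{\mathbf v})&=\alpha^2h(2p-2p^2)+2\alpha(1-\alpha)\bigl[h(\tfrac14+\tfrac p2)-h(\tfrac14)\bigr].
\end{align*}
The ratio of the second difference to the first tends to $2\alpha$ as $p\to0$. For small $\alpha>0$ we have $2\alpha<C(V^{\mathbf v})/C(V)$. Fixing such an $\alpha$ and then a small $p>0$, we get $C(W^{\mathbf v})/C(W)>C(V^{\mathbf v})/C(V)$. Equivalently,
\begin{equation}
\frac{C(W^{\mathbf u})}{C(W)}<\frac{C(V^{\mathbf u})}{C(V)}. \label{ex}
\end{equation}
Hence we can choose $R<C(W)$ and $\beta<R/C(V)$ with $\beta C(V^{\mathbf u})>C(W^{\mathbf u})$.

By (P3), the polar code contains $\mathcal G_\beta$ for large $m$. The paths of $\mathcal G_\beta$ with $j_1=0$ span a subcode of words $(\mathbf u,\mathbf u)$. On $W$, this subcode acts as a code of length $n/2$ on the channel $W^{\mathbf u}$. By (\ref{sets}), and by (P2) applied to $V^{\mathbf u}$, its limiting rate is $\beta C(V^{\mathbf u})$. This exceeds $C(W^{\mathbf u})$, so its WER tends to 1 by the strong converse.
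\end{proof}

Note that $C(W^{\mathbf u})$ is the mutual information of the repetition code of length 2 on $W$. A concave function of $C$ that vanishes at zero has a nonincreasing ratio to $C$. So (\ref{ex}) also shows that Theorem \ref{t-conc} fails for any family that runs from the useless channel through $W$ to $V$.

\section{Conclusion}

On Gaussian, binary symmetric, and erasure channels, tuning a fixed-rate RM code for recursive decoding on a channel of the same type does not move its threshold away from the Shannon limit. This holds for the BER in all cases, and for the WER when $\rho_*<1$. In particular, a code with $R<\rho C_0$ can be decoded recursively in $O(n\log n)$ operations when $C\ge C_0$, and it remains reliable under ML decoding for every $C>R$.

The decoder of Lemma \ref{l-wer} uses exhaustive search on codes of length $O(n/\log n)$, so it is far from practical. It remains open whether the range $R<C<C_0$ admits polynomial-time decoding on the BSC or the AWGN channel. It also remains open whether the monotonicity conjectured in \cite{mhu} holds at every length, and which other channel families satisfy Theorem \ref{t-conc}.

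\end{document}
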